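\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Gal}{Gal}
\journal{}

\begin{document}
\begin{frontmatter}

\title{Finite reduction of symmetric matrix polynomials to band form,\\ and an Abel--Ruffini theorem for the tridiagonal form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $P(\lambda)$ be an $n\times n$ complex symmetric matrix polynomial of degree $k$ with nonsingular leading coefficient and distinct eigenvalues. We reduce it, by a structure-preserving transformation and without computing eigenvalues, to a symmetric polynomial of the same size and degree with half-bandwidth $k$. For fixed $k$ and generic starting vectors, this takes $O(n^3)$ arithmetic operations and $n$ algebraic operations of degree at most $2^{k-1}$. For real symmetric or Hermitian $P(\lambda)$ with positive definite leading coefficient, a nonempty open set of starting vectors preserves these properties. When $k=2$, the mass and damping matrices become tridiagonal and the stiffness matrix pentadiagonal. This bandwidth is optimal: for $n=5$ and $n\geq7$, no structure-preserving transformation expressible in radicals makes a generic symmetric quadratic tridiagonal. The same impossibility holds for every $k\geq2$ and all large $n$, even if equations of any fixed degree may be solved.
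\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $\star\in\{T,H\}$ denote the transpose or the conjugate transpose. This paper concerns the matrix polynomials
\begin{equation}\label{P}
P(\lambda)=\sum_{j=0}^k\lambda^jA_j,\qquad A_j^\star=A_j\in\mathbb{C}^{n\times n},\quad \det A_k\neq0,\quad k\geq2,
\end{equation}
which we call \emph{self-adjoint}. They may be complex symmetric, real symmetric or Hermitian. The main example is the damped vibrating system $\lambda^2M+\lambda C+K$ \cite{TM}. A symmetric matrix can be made tridiagonal in finitely many steps, and so can a generic symmetric pencil \cite{GTFPP,Tis}. We ask what the corresponding reduction is for (\ref{P}), when the size, the degree and the symmetry must all be kept. The answers are listed in Table \ref{tab}.

\begin{table}[h]
\footnotesize
\caption{Structure-preserving reductions of a generic complex symmetric polynomial}\label{tab}
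\begin{center}
\begin{tabular}{|l|l|l|l|}\hline
degree & target form & operations besides arithmetic & result\\ \hline
$2$ & pentadiagonal & square roots & possible for all $n$\\
$2$ & tridiagonal & radicals & possible for $n\leq4$; impossible for $n=5$, $n\geq7$\\
$k$ & half-bandwidth $k$ & equations of degree $\leq2^{k-1}$ & possible for all $n$\\
$k$ & tridiagonal & radicals, equations of degree $\leq D$ & impossible if $kn\geq3\max\{D,4,2^{k-1}\}+12$\\ \hline
\end{tabular}
\end{center}
\end{table}

A constant congruence has only $n^2$ parameters, too few to make three large symmetric matrices narrowly banded. Garvey, Friswell and Prells \cite{GFP} introduced the larger class of \emph{structure-preserving transformations}, which act on a linearization and keep its block structure; see \cite{GTW} for a parametrization. Diagonal forms were studied by Chu and Del Buono \cite{CD} and by Lancaster and Zaballa \cite{LZ}, deflation by Tisseur, Garvey and Munro \cite{TGM}, and triangular forms by Tisseur and Zaballa \cite{TZ}. These forms display eigenvalues, so they cannot in general be reached in finitely many steps. Nakatsukasa, Taslaman, Tisseur and Zaballa \cite{NTTZ} also computed Hessenberg forms, using similarities that do not preserve symmetry. To our knowledge, neither a finite symmetric reduction to a bandwidth independent of $n$, nor an obstruction to finite tridiagonalization, has been known for any $k\geq2$.

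Our starting point is the spectral decomposition of Zhao, Yuan and Liu \cite{ZYL}, which extends that of Chu and Xu \cite{CX} and builds on the theory of Gohberg, Lancaster and Rodman \cite{GLR}. It describes the polynomials with given spectral data $(J,\Gamma)$ by the solutions $X$ of $XJ^r\Gamma X^\star=0$, $r=0,\ldots,k-2$. We solve these equations one row at a time, and then study the fields over which special solutions exist. The main results are:

(i) A Lanczos-type process gives half-bandwidth $k$ (Theorem \ref{band}). For every complex symmetric polynomial with distinct eigenvalues, it does not break down from generic starting vectors. For real symmetric and Hermitian polynomials with distinct eigenvalues and $A_k>0$, it preserves these properties for a nonempty open set of starting vectors (Theorem \ref{exist}).

(ii) For the sizes in Table \ref{tab}, a generic symmetric polynomial cannot be reduced to tridiagonal form, or to any pattern whose graph has no cycle (Theorem \ref{AR}). For quadratics of these sizes, the least half-bandwidth attainable by radicals is therefore exactly two (Corollary \ref{sharp}).

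Throughout, a matrix has \emph{half-bandwidth} $w$ if its $(i,j)$ entry vanishes for $|i-j|>w$. Vectors are rows unless stated otherwise. The letters $E,F$ denote subfields of $\mathbb{C}$, closed under conjugation when $\star=H$, and $E(P)$ is the field generated over $E$ by the entries of the $A_j$.

\section{The spectral decomposition over a subfield}

We call $(J,\Gamma)$ a \emph{self-adjoint pair} if $\Gamma^\star=\Gamma$ is nonsingular and $J\Gamma=\Gamma J^\star$. Put
$$[x,y]=x\Gamma y^\star,\qquad R(\lambda)=(\lambda I-J)^{-1}\Gamma .$$
Then $[xJ,y]=[x,yJ]$. Orthogonality always refers to this form. For nonsingular $S$ over $F$, the pair $(SJS^{-1},S\Gamma S^\star)$ is \emph{isomorphic over $F$} to $(J,\Gamma)$.

With $A_j=0$ for $j>k$, define
$$\mathcal{A}=[A_{i+j-1}]_{i,j=1}^k,\qquad \mathcal{B}=\diag\bigl(-A_0,[A_{i+j}]_{i,j=1}^{k-1}\bigr),\qquad (J_P,\Gamma_P)=(\mathcal{A}^{-1}\mathcal{B},\mathcal{A}^{-1}).$$
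Since $(\lambda\mathcal{A}-\mathcal{B})[I,\lambda I,\ldots,\lambda^{k-1}I]^T=X_0^TP(\lambda)$ for $X_0=[I_n,0,\ldots,0]$, we have
\begin{equation}\label{res}
P(\lambda)^{-1}=X_0(\lambda I-J_P)^{-1}\Gamma_PX_0^\star .
\end{equation}

\begin{definition}\label{equiv}
Self-adjoint polynomials $P,Q$ over $F$, of the same size and degree, are \emph{equivalent over $F$} if $(J_P,\Gamma_P)$ and $(J_Q,\Gamma_Q)$ are isomorphic over $F$.
\end{definition}

This says that the two pencils $\lambda\mathcal{A}-\mathcal{B}$ are congruent over $F$. Such a congruence is what we mean by a structure-preserving transformation. The next lemma is the spectral decomposition of \cite{GLR,ZYL}. We prove it in order to keep track of the field.

\begin{lemma}\label{dec}
Let $(J,\Gamma)$ be a self-adjoint pair of order $kn$ over $F$, and let $X\in F^{n\times kn}$ satisfy
\begin{equation}\label{iso}
XJ^r\Gamma X^\star=0\quad(0\leq r\leq k-2),\qquad \det(XJ^{k-1}\Gamma X^\star)\neq0 .
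\end{equation}
Then the matrix $X_L$ with block rows $X,XJ,\ldots,XJ^{k-1}$ is nonsingular, and $Q=(XRX^\star)^{-1}$ is the self-adjoint polynomial with coefficients
\begin{equation}\label{coef}
B_k=(XJ^{k-1}\Gamma X^\star)^{-1},\qquad [B_0,\ldots,B_{k-1}]=-B_kXJ^kX_L^{-1}.
\end{equation}
The polynomials so obtained are exactly the self-adjoint $Q$ of size $n$ and degree $k$ for which $(J_Q,\Gamma_Q)$ is isomorphic to $(J,\Gamma)$ over $F$.
\end{lemma}
\begin{proof}
The matrix $X_L\Gamma X_L^\star$ is block anti-triangular with nonsingular anti-diagonal blocks, so $X_L$ is nonsingular. Define $Q$ by (\ref{coef}). Then $\sum_jB_jXJ^j=0$, and hence
$$QXRX^\star=\sum_jB_jX(\lambda^jI-J^j)RX^\star=\sum_j\sum_{r<j}\lambda^{j-1-r}B_jXJ^r\Gamma X^\star=I .$$
In particular, $Q$ is self-adjoint. Now $X_LJX_L^{-1}$ is the companion matrix of $Q$, and $X_L\Gamma X_L^\star$ is a block Hankel matrix of Laurent coefficients of $Q^{-1}$ at infinity. Both depend only on $Q$. By (\ref{res}), the triple $(X_0,J_Q,\Gamma_Q)$ satisfies (\ref{iso}) and yields the same $Q$, so the two pairs are isomorphic over $F$. Conversely, an isomorphism carries $X_0$ to a suitable $X$.
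\end{proof}

\begin{remark}
Definition \ref{equiv} covers unimodular congruences $Q=W^\star PW$ over $F$ between polynomials of the form (\ref{P}). Indeed, write $W^{-1}=\sum\lambda^rW_r$ and put $X=\sum W_rX_0J_P^r$. Then $Q^{-1}-X(\lambda I-J_P)^{-1}\Gamma_PX^\star$ is a polynomial vanishing at infinity, so it is zero.
\end{remark}

We shall use the following model pairs. For a monic scalar polynomial $h$ and a polynomial $c$ prime to $h$, let $V(c/h)$ be the space of polynomials modulo $h$. Here $J$ is multiplication by $\lambda$, and $[u,v]$ is the coefficient of $\lambda^{-1}$ in the expansion of $cuv/h$ at infinity. In the monomial basis this is a self-adjoint pair with $\star=T$, and
\begin{equation}\label{model}
uR(\lambda)v^T=(cuv\bmod h)/h .
\end{equation}
When $c$ and $h$ are real, the same matrices also form a pair with $\star=H$.

\section{Finite reduction to band form}

In this section we describe the process, prove that its output is banded, and then show that it can be carried out.

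\subsection{The process and the band structure}

\begin{algo}\label{alg}
Given a self-adjoint pair $(J,\Gamma)$ of order $kn$ and starting vectors $y_1,\ldots,y_k$, put $\mathcal{S}_0=\{0\}$. Write $\pi_j$ for the projection onto $\mathcal{S}_j^\perp$ along $\mathcal{S}_j$. For $j=1,\ldots,n$:
\begin{enumerate}
\item Choose $t_j=(t_{j1},\ldots,t_{j,k-1})$ such that
\begin{equation}\label{step}
x_j=\pi_{j-1}\Bigl(y_j+\sum_{l=1}^{k-1}t_{jl}\,y_{j+l}\Bigr)\quad\text{satisfies}\quad [x_jJ^r,x_j]=0,\quad 0\leq r\leq k-2 .
\end{equation}
\item Put $\gamma_j=[x_jJ^{k-1},x_j]$, \ $\mathcal{S}_j=\mathcal{S}_{j-1}+\spn\{x_j,x_jJ,\ldots,x_jJ^{k-1}\}$ \ and \ $y_{j+k}=x_jJ^k$.
\end{enumerate}
In the real symmetric and Hermitian cases, $t_j$ is required to be real. The process \emph{breaks down} if (\ref{step}) has no solution or $\gamma_j=0$.
\end{algo}

The system (\ref{step}) consists of $k-1$ quadratic equations in $k-1$ unknowns, whatever the value of $n$. Since $x_j\perp\mathcal{S}_{j-1}$,
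\begin{equation}\label{orth}
[x_iJ^r,x_j]=\gamma_j\,\delta_{ij}\,\delta_{r,k-1},\qquad 0\leq r\leq k-1 .
\end{equation}
Thus, if $\gamma_1\cdots\gamma_j\neq0$, the vectors $x_iJ^r$ $(i\leq j,\ r<k)$, ordered by $r$, have a nonsingular block anti-triangular Gram matrix. So $\pi_j$ is well defined.

After $n$ steps, let $\hat X$ have rows $x_1,\ldots,x_n$, and let $\Delta=\diag(\gamma_1,\ldots,\gamma_n)$. Let $U$ be the unit upper triangular matrix with
$$U_{i,i+l}=t_{i+k,l}\qquad(1\leq i\leq n-k,\ 1\leq l\leq k-1)$$
and all other off-diagonal entries zero. The \emph{output} is the polynomial $Q=\sum\lambda^jB_j$ given by (\ref{coef}) for $X=(\Delta U^\star)^{-1}\hat X$.

\begin{theorem}\label{band}
Suppose that Algorithm \ref{alg} does not break down. Then $Q$ is self-adjoint, and $(J_Q,\Gamma_Q)$ is isomorphic to $(J,\Gamma)$ over any field $F$ containing the input and the $t_{jl}$. Moreover, $B_k=U\Delta U^\star$, the matrices $B_1,\ldots,B_k$ have half-bandwidth $k-1$, and $B_0$ has half-bandwidth $k$. For fixed $k$, the cost is $O(n^3)$ arithmetic operations and $n$ solutions of (\ref{step}).
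\end{theorem}
\begin{proof}
By (\ref{orth}), $\hat X$ satisfies (\ref{iso}). Lemma \ref{dec} gives a polynomial $\hat Q=\sum\lambda^r\hat B_r$ with $\hat B_k=\Delta^{-1}$, and $Q=U\Delta\hat Q\Delta U^\star$. This proves the assertions on the pair and on $B_k$.

Let $u_i$ be the $i$th row of $U$, where $i\leq n-k$. Then
$$u_i\hat XJ^k=y_{i+k}+\sum_lt_{i+k,l}\,y_{i+k+l}\in x_{i+k}+\mathcal{S}_{i+k-1}$$
by (\ref{step}). On the other hand, (\ref{coef}) gives $u_i\hat XJ^k=-\sum_{r<k}(u_i\Delta\hat B_r)\hat XJ^r$. Compare coordinates in the basis $\{x_mJ^r:m\leq n,\ r<k\}$. For $m\geq i+k$, the $m$th entry of $u_i\Delta\hat B_r$ vanishes, except that it is $-1$ when $(m,r)=(i+k,0)$. It also vanishes for $r=k$, since $u_i\Delta\hat B_k=u_i$. As $\Delta U^\star$ is lower triangular, we obtain
$$Q_{i,i+k}(\lambda)=-\gamma_{i+k},\qquad Q_{im}(\lambda)=0\quad(m>i+k).$$
Self-adjointness gives the entries below the diagonal.

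Finally, store bases of the mutually orthogonal $k$-dimensional spaces $\mathcal{S}_i\cap\mathcal{S}_{i-1}^\perp$, and their products with $\Gamma$. Each step then needs a bounded number of projections and vector--matrix products, each costing $O(n^2)$. Forming $X$ and (\ref{coef}) costs $O(n^3)$.
\end{proof}

\begin{example}
Let $k=2$ and $\star=T$. With $a=\pi_{j-1}y_j$ and $b=\pi_{j-1}y_{j+1}$, step $j$ solves $[a,a]+2t[a,b]+t^2[b,b]=0$ and sets $x_j=a+tb$. After $n$ square roots, $\lambda^2M+\lambda C+K$ has become $\lambda^2B_2+\lambda B_1+B_0$, with $B_2,B_1$ tridiagonal and $B_0$ pentadiagonal.
\end{example}

\begin{remark}(Recovery of the Lanczos process)
For $k=1$ there is no equation to solve, and $x_{j+1}=\pi_j(x_jJ)$. This is the process of Lanczos \cite{Lan} for an indefinite form. Theorem \ref{band} then gives the tridiagonal-diagonal form studied in \cite{Tis}.
\end{remark}

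\subsection{Absence of breakdown}

A sequence of choices $t_1,\ldots,t_n$ is a \emph{regular run} if every $\gamma_j\neq0$ and every $t_j$ is a simple solution of (\ref{step}), that is, one with nonsingular Jacobian. By the implicit function theorem, a regular run persists and varies continuously under small changes of the pair and the starting vectors. Multiplying all starting vectors by a real $\tau\neq0$ multiplies each $x_j$ by $\tau$ and leaves the $t_j$ unchanged.

\begin{lemma}\label{glue}
Let the space of $(J,\Gamma)$ be an orthogonal sum $V_1\oplus V'$ of $J$-invariant subspaces with no common eigenvalue, where $\dim V_1=k$. Let $u_1,\ldots,u_k$ be a basis of $V_1$ having a regular run $t^0$ on $V_1$, with vector $\xi=u_1+\sum_lt^0_lu_{l+1}$. There is a linear bijection $(w_1,\ldots,w_k)\mapsto(z_1,\ldots,z_k)$ of $(V')^k$ with the following property.

Suppose that $z_1,\ldots,z_k$ have a regular run $t'_2,\ldots,t'_n$ on $V'$, with vectors $x_2',\ldots,x_n'$. Then for small $\tau>0$ the starting vectors $y_l=u_l+\tau w_l$ have a regular run such that, as $\tau\to0$,
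$$t_1\to t^0,\qquad x_1\to\xi,\qquad t_j\to t_j',\qquad x_j/\tau\to x_j'\quad(j\geq2).$$
\end{lemma}
\begin{proof}
The vectors $\xi,\xi J,\ldots,\xi J^{k-1}$ form a basis of $V_1$, so $u_{l+1}=\xi\phi_l(J)$ with $\deg\phi_l<k$. Let $h$ be the characteristic polynomial of $J$ on $V_1$. Put
$$\omega=w_1+\sum_lt_l^0w_{l+1},\qquad z_l=w_{l+1}-\omega\phi_l(J)\quad(l<k),\qquad z_k=\omega h(J).$$
This is a bijection because $h(J)$ is invertible on $V'$.

As $V_1\perp V'$, the first system (\ref{step}) depends on $\tau$ only through $\tau^2$. It has a simple solution $t_1=t^0+O(\tau^2)$, for which $x_1=\xi+\tau\omega+O(\tau^2)$ and $\gamma_1\neq0$. The projection $\pi_1$ annihilates $x_1\phi(J)$ when $\deg\phi<k$, and it differs by $O(\tau)$ from the projection onto $V'$. Therefore
\begin{equation}\label{limit}
\begin{aligned}
\pi_1y_{l+1}&=\pi_1\bigl(y_{l+1}-x_1\phi_l(J)\bigr)=\tau z_l+O(\tau^2)\qquad(1\leq l<k),\\
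\pi_1y_{k+1}&=\pi_1\bigl(x_1h(J)\bigr)=\tau z_k+O(\tau^2).
\end{aligned}
\end{equation}

Define the self-adjoint operator $J_1$ on $\mathcal{S}_1^\perp$ by $xJ_1=\pi_1(xJ)$. For $x\in\mathcal{S}_1^\perp$, the vector $xJ$ is orthogonal to $x_1,\ldots,x_1J^{k-2}$, so its component in $\mathcal{S}_1$ is a multiple of $x_1$. By induction,
$$xJ^r-xJ_1^r\in\spn\{x_1,\ldots,x_1J^{r-1}\}\subseteq\mathcal{S}_1\qquad(1\leq r\leq k).$$
Hence steps $2,\ldots,n$ are exactly Algorithm \ref{alg} for $J_1$ on $\mathcal{S}_1^\perp$, started from $\pi_1y_2,\ldots,\pi_1y_{k+1}$. Divide these vectors by $\tau$, and identify $\mathcal{S}_1^\perp$ with $V'$ by projection along $V_1$. By (\ref{limit}), the data tend to the pair on $V'$ and the vectors $z_1,\ldots,z_k$. The persistence of regular runs finishes the proof.
\end{proof}

For quadratics, the next lemma is a known decoupling result \cite{CD,CX,LZ}.

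\begin{lemma}\label{diag}
Let $P$ be real symmetric or Hermitian, with distinct eigenvalues and $A_k>0$. Then $(J_P,\Gamma_P)$ is isomorphic, over $\mathbb{R}$ or $\mathbb{C}$ respectively, to $V(1/h_1)\oplus\cdots\oplus V(1/h_n)$, where the $h_i$ are real, monic, pairwise coprime and of degree $k$.
\end{lemma}
\begin{proof}
Such a pair is determined up to isomorphism by its eigenvalues and, for each real eigenvalue $\mu$, the sign $s(\mu)$ of the form on its eigenvector \cite[Chapters 5 and 6]{GLR2}. By (\ref{res}), the residue of $P^{-1}$ at $\mu$ is $s(\mu)$ times a positive semidefinite matrix of rank one. So, as $\lambda$ decreases through $\mu$, the number of negative eigenvalues of the matrix $P(\lambda)$ changes by $s(\mu)$. This number starts at $0$, stays between $0$ and $n$, and ends at $0$ for even $k$ and at $n$ for odd $k$.

Number the eigenvalues of each sign from right to left. Then the $m$th of sign $+$ precedes the $m$th of sign $-$, which precedes the $(m+n)$th of sign $+$. Assign the $m$th eigenvalue of either sign to the index $m$ modulo $n$. Each index receives alternating signs, beginning with $+$. It receives equally many of each sign for even $k$, and one extra $+$ for odd $k$.

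There are at most $n\lfloor k/2\rfloor$ eigenvalues of sign $-$. Hence the number of real eigenvalues at each index is at most $k$ and has the parity of $k$. Distribute the conjugate pairs so that each index $i$ has $k$ eigenvalues, and let $h_i$ be the monic polynomial with these roots. Then $\diag(h_1,\ldots,h_n)$ has the eigenvalues and signs of $P$.
\end{proof}

\begin{theorem}\label{exist}
{\rm(1)} Let $\star=T$, and let $(J,\Gamma)$ be a complex self-adjoint pair of order $kn$ with distinct eigenvalues. For all starting vectors outside a proper algebraic subset, Algorithm \ref{alg} does not break down, and every sequence of choices is a regular run.

{\rm(2)} Let $P$ be real symmetric or Hermitian, with distinct eigenvalues and $A_k>0$. There is a nonempty open set of starting vectors, real or complex respectively, from which $(J_P,\Gamma_P)$ has a regular run with $B_k>0$. If all eigenvalues lie in the open left half-plane, then $B_0,\ldots,B_k$ can all be made positive definite.

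In both cases the starting vectors can be taken over $\mathbb{Q}$, or over $\mathbb{Q}({\rm i})$ if $\star=H$. The output and the isomorphism are defined over a field obtained from that of the input by $n$ extensions, each of degree at most $2^{k-1}$.
\end{theorem}
\begin{proof}
(1) By B\'ezout's inequality \cite[Example 12.3.1]{Ful}, the solution set of (\ref{step}) has at most $2^{k-1}$ irreducible components. Let $\Omega$ be the set of starting tuples with $2^{(k-1)n}$ regular runs. From a point of $\Omega$, every system encountered has $2^{k-1}$ simple solutions and no others, and each of them continues to a regular run. The set $\Omega$ is open in the Euclidean topology, and it is constructible by Chevalley's theorem. So it contains a nonempty Zariski open set as soon as it is nonempty. We prove that it is nonempty by induction on $n$.

Take an orthonormal basis of eigenvectors. Let $V_1$ be spanned by $k$ of them, $v_1,\ldots,v_k$, with eigenvalues $\lambda_i$, and let $V'$ be spanned by the others. Put $h=\prod_{i\leq k}(\lambda-\lambda_i)$. For $\xi=\sum c_iv_i$, the conditions $[\xi J^r,\xi]=0$ $(r\leq k-2)$ and $[\xi J^{k-1},\xi]=\gamma$ are equivalent to $c_i^2=\gamma/h'(\lambda_i)$. The nonzero solutions thus fill $2^{k-1}$ lines, and all have $\gamma\neq0$.

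Choose a basis $u_1,\ldots,u_k$ of $V_1$ such that $\spn\{u_2,\ldots,u_k\}$ contains none of these lines. Then (\ref{step}) on $V_1$ has $2^{k-1}$ solutions. Each is simple. Indeed, the Jacobian has entries $2[\xi J^r,u_{l+1}]$, and the only vectors of $V_1$ orthogonal to $\xi,\ldots,\xi J^{k-2}$ are the multiples of $\xi$. This settles $n=1$.

For $n>1$, Lemma \ref{glue} attaches a linear bijection to each of these solutions. By induction, some $(w_1,\ldots,w_k)$ is carried by all these bijections into the set $\Omega$ of $V'$. For small $\tau$, the lemma gives $2^{(k-1)n}$ regular runs. They are distinct because their limits are distinct.

(2) Use the decomposition of Lemma \ref{diag}. On $V(1/h_1)$ take $u_l=\lambda^{l-1}$ and $t^0=0$, so that $\xi=1$. This is a regular run, since $[\lambda^r,\lambda^l]$ is $0$ for $r+l<k-1$ and is $1$ for $r+l=k-1$. By Lemma \ref{glue} and induction, there are regular runs in which positive multiples of the $x_j$ are arbitrarily close to the elements $1\in V(1/h_j)$.

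By (\ref{coef}), the output is then congruent, by a constant matrix, to a polynomial arbitrarily close to $\diag(h_1,\ldots,h_n)$. Its leading coefficient is therefore positive definite. If the eigenvalues lie in the open left half-plane, all coefficients of the $h_j$ are positive, so all $B_j$ are positive definite. These properties persist under small changes of the starting vectors.

The open sets in (1) and (2) contain points over the stated fields. The conjugates of a simple solution of (\ref{step}) are again simple solutions, so it has degree at most $2^{k-1}$ over any field containing the coefficients of the system.
\end{proof}

\begin{remark}
In particular, a system with $M,C,K>0$ and distinct eigenvalues has a real banded form, obtained by square roots, with three positive definite coefficients. The open set in (2) is not claimed to be dense. A search through rational starting vectors terminates, but we give no bound on its length. The $H$-skew-Hermitian, $H$-even and $H$-odd polynomials of \cite{ZYL} become Hermitian after multiplication by ${\rm i}$, the substitution $\lambda\mapsto{\rm i}\lambda$, or both. Part (2) applies whenever the resulting polynomial meets its hypotheses.
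\end{remark}

\section{Impossibility of a finite reduction to tridiagonal form}

In this section $\star=T$. The \emph{graph} of $Q$ has an edge $\{i,j\}$, $i\neq j$, whenever $Q_{ij}(\lambda)\not\equiv0$. We call $Q$ \emph{acyclic} if its graph has no cycle. Tridiagonal and arrowhead polynomials are acyclic.

\begin{definition}
A \emph{$D$-tower} over $E$ is a field reached from $E$ in finitely many steps, each adjoining all roots of a polynomial of degree at most $D$ or of a binomial $y^m-a$. A symmetric $P$ is \emph{generic over $E$} if the entries of its coefficients on and above the diagonal are algebraically independent over $E$.
\end{definition}

Consider a terminating computation that starts from $P$ and from constants in $E$. If it uses arithmetic, branching, radicals and roots of equations of degree at most $D$, then all its results lie in a $D$-tower over $E(P)$. For countable $E$, almost every real or complex symmetric $P$ is generic over $E$.

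We shall degenerate a generic polynomial by means of a valuation. Valuations were used by P\'al \cite{Pal} to construct curves without solvable points. Our use of branches of a tree to study a multiple eigenvalue goes back to Parter \cite{Par}.

\subsection{An obstruction over valued fields}

Let $f,g$ be coprime monic polynomials of degrees $d,e$, where $2d+e=kn$. Let $(J_0,\Gamma_0)$ be the pair
\begin{equation}\label{special}
V(1/f)\oplus V(-\lambda/f)\oplus V(1/g),
\end{equation}
where $f(0)\neq0$ and the last summand is absent if $g=1$.

\begin{lemma}\label{local}
Let $\mathcal{O}$ be a valuation ring of $F$ with residue field $\kappa$. Let $(J,\Gamma)$ be a self-adjoint pair with entries in $\mathcal{O}$ whose reduction is (\ref{special}). Suppose that $f(y^2)$ is irreducible over $\kappa$, that $g$ is $1$ or irreducible over $\kappa$, and that
$$d>k,\qquad k\nmid d,\qquad e<d+k .$$
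Then no $X\in F^{n\times kn}$ satisfying (\ref{iso}) makes $Q=(XRX^T)^{-1}$ acyclic.
\end{lemma}
\begin{proof}
Write the valuation multiplicatively. For $0\neq h\in F[\lambda]$, let $|h|$ be the largest value of a coefficient. Let $\bar h\in\kappa[\lambda]$ be the reduction of $h$ after division by such a coefficient; it is defined up to a nonzero scalar. The polynomial $f$ is irreducible, and we let $\nu(h)$ be its multiplicity in $\bar h$. By Gauss's lemma, $h\mapsto\bar h$ is multiplicative and $\nu$ is additive.

Suppose that $Q$ is acyclic. Enlarge its graph to a tree, the new edges carrying zero entries. A \emph{branch at $i$} is a component of the tree with the vertex $i$ removed. For a set $\alpha$ of vertices, let $p_\alpha$ be the corresponding principal minor of $Q$, with $p_\emptyset=1$. The polynomial $p=\det Q$ is a constant multiple of $\det(\lambda I-J)$, so $\bar p=f^2g$. We first show that all minors of branches are nonzero, and that for every vertex $i$
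\begin{equation}\label{vertex}
1\leq\sum_{\beta\text{ a branch at }i}\nu(p_\beta)\leq2 .
\end{equation}

Scale the $i$th row of $X$ to a vector $x$ over $\mathcal{O}$ with nonzero reduction $(u,v,w)$ in (\ref{special}). By Cramer's rule for $(Q^{-1})_{ii}$, the polynomial $N=\det(\lambda I-J)\,xRx^T\in\mathcal{O}[\lambda]$ is a nonzero constant times $\prod_\beta p_\beta$. In particular, $\deg N\leq kn-k$. By (\ref{model}), the coefficientwise reduction of $N$ is
$$N_0=fga+f^2b,\qquad a=(u^2-\lambda v^2)\bmod f,\qquad b=w^2\bmod g .$$
Since $f(y^2)$ is irreducible, $\lambda$ is not a square in the field $\kappa[\lambda]/(f)$. So if $(u,v)\neq0$, then $a\neq0$, and $f$ divides $N_0$ exactly once. If $u=v=0$, then $w\neq0$, so $b\neq0$. In that case $\deg b\leq e-k<d$, and $f$ divides $N_0$ exactly twice. This proves (\ref{vertex}).

Among all branches $\alpha$ with $\nu(p_\alpha)\geq1$, choose one with the fewest vertices. Say it is a branch at $j$, and let $i\in\alpha$ be the neighbour of $j$. The complement $\beta$ of $\alpha$ is a branch at $i$. The other branches at $i$ are smaller than $\alpha$, so $\nu(p_{\alpha\setminus i})=0$. Applying (\ref{vertex}) at $i$ and at $j$ gives
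$$\nu(p_\beta)\geq1,\qquad \nu(p_{\beta\setminus j})\leq1 .$$
As $\{i,j\}$ is the only edge between $\alpha$ and $\beta$,
$$p_\alpha p_\beta-p=q,\qquad\text{where}\quad q=Q_{ij}^2\,p_{\alpha\setminus i}\,p_{\beta\setminus j}.$$
Either $q=0$ or $\nu(q)\leq1$, because $\deg Q_{ij}\leq k<d$. But $f^2$ divides both $\bar p$ and $\bar p_\alpha\bar p_\beta$. If $|q|$ were equal to $\max\{|p|,|p_\alpha p_\beta|\}$, then $\bar q$ would be a linear combination of these two polynomials, which is impossible. So $|q|$ is smaller, and
$$\bar p_\alpha\bar p_\beta=\bar p=f^2g$$
up to a scalar. Both factors are divisible by $f$, and $g$ is $1$ or irreducible. Hence one factor has degree $d$. The two degrees are at most $k\,\#\alpha$ and $k\,\#\beta$, and their sum is $kn$, so both are multiples of $k$. This contradicts $k\nmid d$.
\end{proof}

We use two standard facts about valuations of arbitrary rank \cite[Chapters 3 and 5]{EP}. A valuation extends to every extension field. In a finite Galois extension with residue characteristic zero, the residue extension is finite Galois, and its group is a quotient of a subgroup of the original Galois group.

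Call an extension \emph{$D$-small} if it is a finite chain of finite Galois extensions, each with a group that is solvable or of order at most $D!$. Thus, in residue characteristic zero, the residue extension of a $D$-tower is $D$-small.

\begin{lemma}\label{galois}
Let $D\geq4$ and $d>D$, and let $e=0$ or $e>D$. Let the non-leading coefficients of $f$ and $g$ be algebraically independent over $E$, and let $\kappa_0$ be the field they generate over $E$. Then $f(y^2)$, and $g$ if $e>0$, are irreducible over every $D$-small extension of $\kappa_0$.
\end{lemma}
\begin{proof}
Let $L$ be the splitting field of $f(y^2)g(y)$ over $\kappa_0$. Its Galois group is the product of the group of signed permutations of $d$ letters and the symmetric group on $e$ letters. Let $\mathcal{N}$ be the subgroup generated by all conjugates of the alternating groups $\mathfrak{A}_d$ and, if $e>0$, $\mathfrak{A}_e$. It is transitive on the roots of $g$. It is also transitive on the roots $\pm y_1,\ldots,\pm y_d$ of $f(y^2)$, since a $3$-cycle conjugated by a sign change sends $y_1$ to $-y_2$.

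Suppose that $\Gal(L\kappa'/\kappa')\supseteq\mathcal{N}$, and let $\kappa''/\kappa'$ be one step of the chain. Then $\Gal(L\kappa''/\kappa'')$ is a normal subgroup of $\Gal(L\kappa'/\kappa')$, and the quotient is solvable or of order at most $D!$. For $m>D$, the group $\mathfrak{A}_m$ is nonabelian and simple, and its order exceeds $D!$. So each of the groups generating $\mathcal{N}$ maps trivially to this quotient. Thus $\mathcal{N}$ survives every step, and transitivity gives irreducibility.
\end{proof}

\subsection{Generic polynomials}

\begin{theorem}\label{AR}
Let $k\geq2$ and $D\geq\max\{4,2^{k-1}\}$. Suppose that
\begin{equation}\label{sizes}
kn=2d+e,\qquad d>D,\qquad k\nmid d,\qquad\text{and}\quad e=0\ \text{ or }\ D<e<d+k .
\end{equation}
Such integers $d,e$ exist whenever $kn\geq3D+12$. Let $P$ be a real or complex symmetric polynomial of size $n$ and degree $k$ that is generic over a countable field $E$. Then $P$ is not equivalent to an acyclic polynomial over any $D$-tower over $E(P)$.
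\end{theorem}
\begin{proof}
Let $kn\geq3D+12$. Two values $e\in\{D+1,\ldots,D+4\}$ have the parity of $kn$. They give consecutive values $d\geq D+4$, one of which is not divisible by $k$. So (\ref{sizes}) can be satisfied.

Suppose that $P$ is equivalent to an acyclic polynomial over a $D$-tower $F$ over $E(P)$. Choose a complex number $\tau$, and the non-leading coefficients of $f$ and $g$, algebraically independent over the countable field $F$. Let $\kappa_0$ be as in Lemma \ref{galois}, let $(J_0,\Gamma_0)$ be the pair (\ref{special}), and put
$$J_\tau=J_0+\tau\diag(0_d,I_d,0_e).$$
The self-adjoint pair $(J_\tau,\Gamma_0)$ has distinct eigenvalues, and $D\geq2^{k-1}$. By Theorems \ref{band} and \ref{exist}(1), there are a $D$-tower $E_1$ over $\kappa_0(\tau)$, a symmetric polynomial $P_1$ of size $n$ and degree $k$ over $E_1$, and a nonsingular $S$ over $E_1$, such that
$$(SJ_{P_1}S^{-1},\,S\Gamma_{P_1}S^T)=(J_\tau,\Gamma_0).$$
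Define the pair $(J,\Gamma)=(SJ_PS^{-1},S\Gamma_PS^T)$ over $E_1(P)$.

The polynomial $P$ is still generic over $E_1$. Substituting the entries of $P_1$ for those of $P$, one at a time, defines a place of $E_1(P)$ with residue field $E_1$. The leading coefficient of $P_1$ is nonsingular, so this place sends $(J,\Gamma)$ to $(J_\tau,\Gamma_0)$. Next, extend the place $\tau\mapsto0$ from $\kappa_0(\tau)$ to $E_1$. Its residue field $\kappa_1$ is $D$-small over $\kappa_0$. The composite of these two places has residue field $\kappa_1$ and sends $(J,\Gamma)$ to $(J_0,\Gamma_0)$.

Extend the composite place to $FE_1$, which is a $D$-tower over $E_1(P)$. The residue field $\kappa$ is $D$-small over $\kappa_1$, and hence over $\kappa_0$. By Lemma \ref{galois}, and since $d>D\geq k$, the pair $(J,\Gamma)$ over $FE_1$ satisfies all hypotheses of Lemma \ref{local}. But it is isomorphic over $FE_1$ to the pair of an acyclic polynomial. By Lemma \ref{dec}, that polynomial is $(XRX^T)^{-1}$ for some $X$ over $FE_1$ satisfying (\ref{iso}). This contradicts Lemma \ref{local}.
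\end{proof}

\begin{corollary}\label{sharp}
Let $n=5$ or $n\geq7$. Let $P=\lambda^2M+\lambda C+K$ be generic over $\mathbb{Q}$, and either complex symmetric, or real symmetric with $M>0$. The least half-bandwidth of a polynomial equivalent to $P$ over an extension of $\mathbb{Q}(P)$ by radicals is exactly $2$. It is attained with $n$ square roots, which can be taken real when $P$ is real.
\end{corollary}
\begin{proof}
The eigenvalues of $P$ are distinct, so Theorems \ref{band} and \ref{exist} give the upper bound. For the lower bound, apply Theorem \ref{AR} with $D=4$. Take $(d,e)=(n,0)$ for odd $n\geq5$, and $(d,e)=(n-3,6)$ for even $n\geq8$.
\end{proof}

\begin{remark}(The size five is the smallest)
For $n\leq4$, a generic symmetric quadratic can be made tridiagonal by radicals, using a constant complex congruence. For a column $z$, let $Z(z)=\{z':z^TA_iz'=0,\ i=0,1,2\}$. Solve $(A_0+sA_1)z_1=0$ with $z_1\neq0$, which requires an equation of degree $n$ in $s$. Then $\dim Z(z_1)\geq n-2$. Also $z_1\notin Z(z_1)$, because $z_1^TA_1z_1\neq0$ for a simple root $s$. For $n=3$, any basis $z_1,z_2,z_3$ with $z_3\in Z(z_1)$ works.

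Let $n=4$. For $z\in Z(z_1)$, the three columns $A_iz$ lie in the kernel of $z_1^T$, so they are dependent exactly when a cubic form in $z$ vanishes. Let $z_4$ be a zero of this form, and choose bases $z_1,z_2$ of $Z(z_4)$ and $z_3,z_4$ of $Z(z_1)$. If the four columns are independent, they give a tridiagonal form. For a general tridiagonal triple in which the first column of $A_0$ is zero, this construction can return the standard basis. There $s=0$ is simple, both spaces are two-dimensional, and the cubic is nonzero. So the construction succeeds near that triple. Its success is a constructible condition over $\mathbb{Q}$, and therefore holds for generic $P$.
\end{remark}

\section{Conclusions}

For polynomials with distinct eigenvalues, the equations of the spectral decomposition can be solved one row at a time. This gives a finite structure-preserving reduction to half-bandwidth $k$, over $\mathbb{C}$ in the symmetric case, and within the real symmetric or Hermitian class when $A_k>0$ (Theorems \ref{band} and \ref{exist}). For a large generic symmetric polynomial, a tridiagonal form requires an equation whose degree grows linearly with $n$ (Theorem \ref{AR}). Thus the pentadiagonal form is the narrowest band form of a generic symmetric quadratic that radicals can reach, for $n=5$ and $n\geq7$.

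The lower bound concerns reductions in which the congruence is computed along with the reduced polynomial, and it is proved only for $\star=T$. It leaves open the quadratic case $n=6$. For $k\geq3$ and large $n$, we have shown only that the least half-bandwidth attainable with equations of a fixed degree $D\geq2^{k-1}$ lies between $2$ and $k$. All results assume exact arithmetic. Numerical stability and an efficient choice of real starting vectors remain to be studied.

\end{document}
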